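# Worst-Case Analysis of Perturbation Magnitudes in Moving Target Defense on Flow-Metered Power Grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving target defense (MTD) perturbs branch susceptances so that false data injection (FDI) attacks built from the former susceptances become detectable. The surviving attacks form the *stealthy attack space*. Its dimension is the same for almost all perturbation magnitudes, and the published advice for avoiding the exceptions is to give different branches different perturbation ratios. We determine what this advice guarantees in the noiseless DC model of a connected grid with $n+1$ buses and a flow meter on every branch. We prove that (i) an MTD whose perturbed branches have pairwise different ratios removes at least two thirds as many dimensions from the attack space as the best MTD on those branches; (ii) if every cut carries at least $k\ge2$ different ratios, at most $(n-1)/(k-1)$ dimensions remain; and (iii) the dimension depends only on which ratios are equal if and only if the grid has no $K_4$ minor, as is the case for the IEEE 14-bus system. Both bounds are attained with ratios arbitrarily close to 1. They follow from one inequality, obtained by adapting Castelnuovo's argument for the genus of a curve to networks.

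## I. Introduction

Grid operators estimate the system state from meter readings and apply bad data detection (BDD) to reject inconsistent readings. An attacker who knows the topology and the branch susceptances can inject errors that pass this test [2]. MTD makes that knowledge obsolete by changing susceptances with distributed flexible AC transmission system (D-FACTS) devices [3].

Much of the work on MTD measures its strength by the rank of the matrix that joins the old and new measurement matrices. Liu *et al.* [4] related this rank to detection and identification. Zhang *et al.* [1] introduced the stealthy attack space and gave necessary conditions for it to vanish. Liu and Wu [5] found special placements of the devices for which the rank is maximal. Tian *et al.* [6] studied hidden MTDs, which leave the power flows unchanged, and Xu *et al.* [7] treated noise through principal angles. A survey is given in [8].

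Our question comes from the study of perturbation magnitudes in [1]. That paper shows that the magnitudes almost never affect the dimension of the stealthy attack space. The only exception in its experiments arose when two branches had the same perturbation ratio, and it recommends avoiding equal ratios. But unequal ratios can also be exceptional. On a 4-bus system from the same paper, the ratios $1.1, 1.2, 0.9, 0.8$ are exceptional (Section III-B). Operators also have reasons not to draw ratios at random. Devices may have discrete settings, and a hidden MTD leaves the current measurement vector in the stealthy attack space by design. We therefore ask how weak an MTD can be when it follows the recommendation. To our knowledge, no nontrivial bound covering all such magnitudes on an arbitrary placement has been given.

The closest mathematical work concerns drawings of a graph with prescribed edge slopes. The dimension of the space of such drawings is classical for generic slopes [9]. Bolker *et al.* [10] identified this space with the degree-one part of graph cohomology. Luo [11] obtained an upper bound of the same kind as our second result for the graphs of certain manifolds, which are regular and satisfy Poincaré duality. For the graphs of simple polytopes, that result reduces to a theorem of Barnette [12]. We need bounds for arbitrary networks and nongeneric slopes, many of which may coincide because all unperturbed branches have ratio 1. Our proof combines Castelnuovo's hyperplane-section method [13, Ch. III] with the Kneser theorem of Mirandola and Zémor [14].

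For the noiseless DC model with all branch flows metered, the contributions are the following.

- First, we show that pairwise different ratios on the perturbed branches always achieve at least $2/3$ of the best possible reduction of the attack space. The same holds for any prescribed pattern of equal ratios, and the constant is optimal.
- Second, we show that $k\ge2$ different ratios across every cut leave at most $\lfloor (n-1)/(k-1)\rfloor$ dimensions. This is attained for all $n\ge k$.
- Finally, we show that the pattern of equal ratios always determines the dimension precisely on networks with no $K_4$ minor. This explains the experimental observation in [1].

Sections II and III give the model and the problem. Section IV states the results, Section V works through examples, and Section VI concludes.

## II. System Model and Threat Model

We write $S(\cdot)$ for column span, $R(\cdot)$ for rank, and $x_+=\max\{x,0\}$. The restriction of a vector or subspace $U$ to the coordinates in $X$ is $U|_X$. A *generic* choice is one outside the zero set of some nonzero polynomial. Proofs are in the appendices.

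### A. System model

The network $G$ is connected. It has a set $\mathcal N$ of $n+1\ge2$ buses and $l$ branches, and parallel branches are allowed. A *cut* is the set of branches between a nonempty proper subset of $\mathcal N$ and its complement. We write $K_4$ for the complete graph on four buses.

Let $\mathbf A\in\mathbb R^{l\times n}$ be the branch-bus incidence matrix without the column of the reference bus, and let $\mathbf D$ be the nonsingular diagonal susceptance matrix. In the noiseless DC model the measurements are $\mathbf z=\mathbf H\mathbf x$, where $\mathbf x$ holds the phase angles and

$$\mathbf H=\mathbf M\mathbf D\mathbf A .$$

The matrix $\mathbf M$ maps branch flows to meter readings. **We assume that every branch has a flow meter**, so $\mathbf M$ has full column rank. Injection meters may be placed anywhere. This includes the fully measured systems simulated in [1]. Section V-B shows that the assumption cannot simply be dropped.

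### B. Threat model

The attacker knows $\mathbf H$ and adds a vector $\mathbf a=\mathbf H\mathbf c$ to the measurements. The BDD accepts exactly the vectors in the column span of the current measurement matrix.

## III. Problem Statement

### A. Moving target defense and its gain

An MTD multiplies the susceptance of each branch $e$ by a *perturbation ratio* $\lambda_e>0$. The branch is *perturbed* if $\lambda_e\ne1$. The new measurement matrix is $\mathbf H'=\mathbf M\mathbf D\operatorname{diag}(\lambda)\mathbf A$.

Following [1], the stealthy attack space is $\mathcal A_s=S(\mathbf H)\cap S(\mathbf H')$, the security factor is $\gamma=R([\mathbf H\ \mathbf H'])$, and the MTD is *complete* if $\mathcal A_s=\{\mathbf 0\}$. We put

$$h(\lambda)=\dim\mathcal A_s,\qquad \rho(\lambda)=n-h(\lambda)=\gamma-n .$$

We call $\rho$ the *gain*. It is the number of dimensions that the MTD takes from the attacker.

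The matrices $\mathbf{MD}$, $\mathbf H$ and $\mathbf H'$ have full column rank. Hence $h(\lambda)$ is the dimension of the space of pairs $(\mathbf c,\mathbf c')$, both zero at the reference bus, such that

$$c_i-c_j=\lambda_e(c'_i-c'_j)\quad\text{for every branch } e=\{i,j\}. \tag{1}$$

### B. Problem statement

Consider $K_4$, the 4-bus system with six branches in [1], with reference bus 1. Leave $\{1,3\}$ and $\{2,4\}$ unperturbed, and give the other four branches ratios $1+\delta_{ij}$ with $\delta_{ij}\neq0$.

Put $\mathbf y=\mathbf c-\mathbf c'$. Then (1) says that $y_1=y_3=0$, that $y_2=y_4$, and that $c'_i-c'_j=(y_i-y_j)/\delta_{ij}$ on the perturbed 4-cycle. Summing around the cycle shows that $h=1$ if

$$\frac1{\delta_{12}}+\frac1{\delta_{34}}=\frac1{\delta_{23}}+\frac1{\delta_{41}}, \tag{2}$$

and $h=0$ otherwise. Table I gives both outcomes with the same four ratios.

**Table I.** Two MTDs on the 4-bus system.

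| $(\lambda_{12},\lambda_{23},\lambda_{34},\lambda_{41})$ | Gain | Nonzero solution of (1) |
|---|---|---|
| $(1.1,\ 0.9,\ 1.2,\ 0.8)$ | 3 | none |
| $(1.1,\ 1.2,\ 0.9,\ 0.8)$ | 2 | $\mathbf c=(0,11,5,-4)$, $\mathbf c'=(0,10,5,-5)$ |

**Definition III.1.** Two branches are *tied* in $\lambda$ if they have the same ratio. A *tie class* consists of all branches with one given ratio. In particular, the unperturbed branches are tied to each other.

Suppose that the defender fixes the ties but does not control the exact values. We ask how much gain can be lost, how large the stealthy attack space can remain, and on which networks nothing is lost.

## IV. Analysis of the Impact of Perturbation Magnitudes

We begin with an inequality that holds for all ratios. We then derive the two sharp bounds, characterize the networks without loss, and draw design guidance.

### A. A counting inequality

For $s\ge0$, let $\mathcal P_s$ be the space of tuples $p=(p_i)_{i\in\mathcal N}$ of real polynomials in $t$, of degree at most $s$, such that

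$$p_i(\lambda_e)=p_j(\lambda_e)\quad\text{for every branch }e=\{i,j\}. \tag{3}$$

The substitution $p_i(t)=c_i-tc'_i$ turns (1) into (3). Adding one polynomial to all entries preserves (3), so

$$\dim\mathcal P_1=h(\lambda)+2. \tag{4}$$

We use (4) to define $h$ for arbitrary real ratios. Replacing every $\lambda_e$ by $1+\epsilon\lambda_e$, with $\epsilon\ne0$, changes neither $h$ nor the ties. Any example with real ratios can therefore be moved into any interval around 1.

A *merged network* is obtained by partitioning the buses into groups, identifying each group to one bus, and discarding the branches inside groups. The remaining branches keep their ratios. Its space $\mathcal P_1$ consists of the original tuples that are constant on each group.

For a branch $e=\{i,j\}$ and $p\in\mathcal P_1$, the difference $p_i-p_j$ is a scalar multiple of $t-\lambda_e$. This gives a rule that we use repeatedly.

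**(M)** Merging the two ends of a branch lowers $\dim\mathcal P_1$ by one if some $p\in\mathcal P_1$ differs at these ends. Otherwise it leaves the dimension unchanged.

The *effective number of branches* $l_{\rm eff}$ is the sum, over the tie classes, of the size of a maximal forest in the class. Equivalently, it is the sum of the ranks of their incidence matrices. It equals $l$ when there are no ties.

**Proposition IV.1.** *Suppose that $\beta=h(\lambda)/n>0$. Then some merged network, with $n'+1\ge2$ buses and effective number of branches $l'_{\rm eff}$, satisfies*

$$l'_{\rm eff}\le n'\sum_{s\ge0}(1-s\beta)_+ . \tag{5}$$

*Proof.* See Appendix A.

Thus a large stealthy attack space forces a grouping of the buses with few effective branches between the groups, however special the magnitudes are.

### B. The magnitudes cost at most one third of the gain

**Theorem IV.2.** *Let $\lambda$ and $\mu$ be MTDs on the same network such that any two branches tied in $\lambda$ are also tied in $\mu$. Then*

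$$\rho(\lambda)\ge\tfrac23\,\rho(\mu). \tag{6}$$

*In particular, if the perturbed branches of $\lambda$ have pairwise different ratios, then (6) holds for every $\mu$ that perturbs only branches among these.*

*For every $n\ge1$, there is a network with two MTDs that perturb the same branches with pairwise different ratios, have ratios arbitrarily close to 1, and have gains $n$ and $\lceil 2n/3\rceil$.*

*Proof.* See Appendix B.

So no network has a greater relative loss than the one in Table I. If a placement admits a complete MTD, then every setting that perturbs all its branches with different ratios has $\dim\mathcal A_s\le n/3$.

The theorem depends on $\mathbf A$ being an incidence matrix. Replace $\mathbf A$ by the $2n\times n$ Vandermonde matrix $[\lambda_e^{\,j}]_{0\le j<n}$ with distinct positive $\lambda_e$. Then the ratios $\lambda_e$ give gain 1, while the ratios $\lambda_e^{\,n}$ give gain $n$.

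### C. Networks with many ratios across each cut

**Theorem IV.3.** *Let $k\ge2$. Suppose that every cut contains branches with at least $k$ different ratios, where the ratio 1 may be one of them. Then*

$$\dim\mathcal A_s\le\left\lfloor\frac{n-1}{k-1}\right\rfloor. \tag{7}$$

*For every $n\ge k$, equality holds on some $k$-edge-connected network without parallel branches, with pairwise different ratios arbitrarily close to 1.*

*Proof.* See Appendix C.

Higher connectivity therefore shrinks the worst-case stealthy attack space. However, no fixed connectivity prevents its dimension from growing linearly with $n$.

**Remark IV.1.** Theorem IV.3 contains Barnette's theorem [12]. Take a simple $k$-dimensional polytope with $v$ vertices and $f$ facets. Its graph is $k$-connected by Balinski's theorem. After a generic projective transformation and a generic projection to the plane, its edges have distinct slopes, which we use as ratios. Moving the facets parallel to themselves gives $f-k$ independent solutions of (1) modulo translations. So (7) yields $v\ge(k-1)(f-k)+2$.

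### D. Networks on which only the ties matter

**Theorem IV.4.** *The following are equivalent.*

1. *Any two MTDs on $G$ with the same ties have the same security factor.*
2. *$G$ has no $K_4$ minor, that is, $G$ is series-parallel.*

*The equivalence remains true if all ratios are confined to a fixed open interval around 1.*

*Proof.* See Appendix D.

The network of Table I is thus both the extremal example for the loss and the only obstruction to having no loss.

### E. Guidance on setting the ratios

On a series-parallel network, pairwise different ratios on all device-equipped branches, none equal to 1, always give the largest security factor available from that placement. Indeed, a generic setting maximizes the rank and has the same ties.

If deleting $r$ branches leaves a connected series-parallel network, such a setting loses at most $r$, because each branch contributes one equation to (1). On any network it loses at most one third of the best gain. These guarantees continue to hold when the values are chosen for cost or hiddenness, provided that they stay different from each other and from 1.

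## V. Case Studies

The examples in this section are exact calculations, not simulations.

### A. The IEEE 14-bus system

The branches are 1–2, 1–5, 2–3, 2–4, 2–5, 3–4, 4–5, 4–7, 4–9, 5–6, 6–11, 6–12, 6–13, 7–8, 7–9, 9–10, 9–14, 10–11, 12–13 and 13–14.

Eliminate the buses in the order 8, 1, 3, 2, 7, 4, 5, 10, 11, 12, 14, 13, each time joining the neighbors of the eliminated bus. Every bus has at most two neighbors when it is eliminated, and only buses 6 and 9 remain. The network is therefore series-parallel.

By Theorem IV.4, the dimension on this system can change only when the ties change. The experiments on magnitudes in [1] used this system, so they could not have revealed any other kind of exception.

### B. A system with unmetered branches

Take $K_4$ with susceptance magnitude 2 on $\{1,3\}$ and $\{2,4\}$, and 1 elsewhere. Meter the four injections $P_i$ and only the flow $f_{12}$.

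The angles $(5,0,3,2)$ produce the injections $(12,-12,0,0)$. Since the admittance matrix is symmetric, the three-dimensional space $S(\mathbf H)\subset\mathbb R^5$ is defined by

$$P_1+P_2+P_3+P_4=0,\qquad 5P_1+3P_3+2P_4=12f_{12}.$$

Now set $\lambda_{13}=1.03$, $\lambda_{34}=1.12$ and $\lambda_{14}=0.96$. The same angles produce the same injections, so $S(\mathbf H')=S(\mathbf H)$ and the gain is 0. Changing $\lambda_{34}$ to $1.2$ keeps the ties but breaks the second relation, so the gain becomes positive. Hence no positive constant can replace $2/3$ for arbitrary meter placements.

## VI. Conclusion

In the noiseless DC model with all flows metered, the ties among the perturbation ratios determine the gain of an MTD to within a factor of $3/2$. They always determine it exactly if and only if the network is series-parallel. Having $k\ge2$ different ratios across every cut limits the stealthy attack space to $(n-1)/(k-1)$ dimensions. Both bounds are optimal. These results concern dimension only, and give no detection probability under noise and no guarantee for the AC model.

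## Appendix A

We need two known tools. The first is a standard fact about matrices of maximal rank [17].

**Lemma A.1.** *Let $\Phi$ and $\Psi$ be linear maps between the same finite-dimensional real spaces. If $R(\Phi+\epsilon\Psi)\le R(\Phi)$ for all small $\epsilon$, then $\Psi(\ker\Phi)\subseteq\operatorname{im}\Phi$.*

*Proof.* Let $\Phi x_1,\dots,\Phi x_r$ be a basis of $\operatorname{im}\Phi$, and let $x\in\ker\Phi$. For small $\epsilon\neq0$, the $r$ vectors $(\Phi+\epsilon\Psi)x_a$ and the vector $\Psi x=\epsilon^{-1}(\Phi+\epsilon\Psi)x$ are linearly dependent. The dependence persists at $\epsilon=0$. ∎

For subspaces $U,V\subseteq\mathbb R^X$, let $UV$ be the span of the coordinatewise products, and let

$$\operatorname{St}(U)=\{\alpha\in\mathbb R^X:\alpha U\subseteq U\}.$$

Call $U$ *indecomposable* if $\operatorname{St}(U)$ contains only constant vectors. Note that $\operatorname{St}(U)\subseteq\operatorname{St}(UV)$.

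The set $\operatorname{St}(U)$ is a subalgebra containing the constants. It therefore consists of the vectors that are constant on the blocks $X_1,\dots,X_b$ of some partition. Multiplying by the indicator vectors of the blocks gives $U=\bigoplus_a U|_{X_a}$. Each summand is indecomposable, because a vector that stabilizes it, extended by zero, stabilizes $U$.

**Lemma A.2** (Mirandola and Zémor [14, Theorem 3.3]). *For nonzero subspaces $U,V\subseteq\mathbb R^X$,*

$$\dim UV\ge\dim U+\dim V-\dim\operatorname{St}(UV).$$

Step 2 below is a version of Lovász's generic-hyperplane argument [15], and Step 3 is related to the Segre bound of Nagel and Trok [16]. We prove the forms that we need.

*Proof of Proposition IV.1.* Among the merged networks with at least two buses, including $G$ itself, choose one that maximizes $h'/n'$. The sum in (5) is nonincreasing in $\beta$, and merging a merged network gives another merged network. We may therefore assume that $G$ is the maximizer and prove (5) for $G$.

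**Step 1: a lower bound for every set of buses.** For nonempty $X\subseteq\mathcal N$, put

$$d(X)=\dim(\mathcal P_1|_X)-2 .$$

The tuples with all entries equal form a two-dimensional subspace of $\mathcal P_1|_X$. Merging $X$ to one bus therefore gives $h'=h-d(X)$ and $n'=n-|X|+1$. By maximality, $h'\le\beta n'$. This also holds for $X=\mathcal N$, where both sides are zero. Since $h=\beta n$, we obtain

$$d(X)\ge\beta\,(|X|-1). \tag{8}$$

**Step 2: evaluation at the roots of a generic tuple.** For $p,q\in\mathcal P_1$, define $[p,q]_i=\dot p_iq_i-p_i\dot q_i$, where the dot denotes the derivative in $t$. This expression is constant in $t$, bilinear and antisymmetric. For $g\in\mathcal P_1$, define

$$\Phi^X_g:\mathcal P_1\to\mathbb R^X,\qquad \Phi^X_g(q)=[g,q]|_X .$$

Choose $g$ so that all slopes $\dot g_i$ are nonzero and, for every $X$, the rank of $\Phi_g^X$ is as large as possible. Each of these finitely many requirements holds for generic $g$. For the slopes, this is because $(t,\dots,t)\in\mathcal P_1$.

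Let $\tau_i$ be the root of $g_i$. For any tuple of polynomials $p$, put $\operatorname{ev}(p)=(p_i(\tau_i))_{i\in\mathcal N}$. Let $W=\operatorname{ev}(\mathcal P_1)$, which contains the constant vectors. Evaluating the bracket at $\tau_i$ gives

$$[g,q]_i=\dot g_i\,q_i(\tau_i). \tag{9}$$

We claim that

$$W|_X\text{ indecomposable}\quad\Longrightarrow\quad\dim W|_X=d(X)+1. \tag{10}$$

Let $p\in\mathcal P_1$ satisfy $\operatorname{ev}(p)|_X=0$. Then $p_i=\alpha_ig_i$ for $i\in X$, with $\alpha\in\mathbb R^X$, and $p\in\ker\Phi^X_g$.

Take any $q\in\mathcal P_1$. Since $\Phi^X_g+\epsilon\Phi^X_q=\Phi^X_{g+\epsilon q}$, Lemma A.1 gives $r\in\mathcal P_1$ with $[q,p]|_X=[g,r]|_X$. By (9) and antisymmetry, this says

$$-\alpha_i\,q_i(\tau_i)=r_i(\tau_i)\qquad(i\in X).$$

As $q$ was arbitrary, $\alpha\in\operatorname{St}(W|_X)$, and so $\alpha$ is constant. The kernel of the surjection $\mathcal P_1|_X\to W|_X$ is therefore spanned by $g|_X$. This proves (10).

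**Step 3: growth of the powers of $W$.** Fix $s\ge1$, and let $X_1,\dots,X_b$ be the partition associated with $\operatorname{St}(W^s)$.

For each block $X$, the space $(W|_X)^s=W^s|_X$ is indecomposable. Hence $(W|_X)^j$ is indecomposable for $1\le j\le s$. Applying Lemma A.2 successively and using (10) gives

$$\dim W^s|_X\ge1+s\,(\dim W|_X-1)=1+s\,d(X).$$

Sum over the blocks and use (8) to get $\dim W^s\ge b+s\beta(n+1-b)$. Since $1\le b\le n+1$,

$$n+1-\dim W^s\le(1-s\beta)(n+1-b)\le n(1-s\beta)_+ . \tag{11}$$

The outer inequality also holds for $s=0$, with $W^0$ the space of constant vectors.

**Step 4: counting the constraints.** Coordinatewise products preserve (3), and $\operatorname{ev}$ is multiplicative. Hence $\operatorname{ev}(\mathcal P_s)\supseteq W^s$. The kernel of $\operatorname{ev}$ on $\mathcal P_s$ contains $g\mathcal P_{s-1}$, where $\mathcal P_{-1}=\{0\}$. Multiplication by $g$ is injective, so

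$$\dim\mathcal P_s\ge\dim\mathcal P_{s-1}+\dim W^s. \tag{12}$$

Let $t_1,\dots,t_J$ be the different ratios. For tuples of polynomials of degree at most $J$, the vectors $p(t_1),\dots,p(t_J)\in\mathbb R^{n+1}$ can be prescribed independently by interpolation. Condition (3) requires $p(t_a)$ to lie in the kernel of the full incidence matrix of the $a$th tie class. Therefore

$$\dim\mathcal P_J=(J+1)(n+1)-l_{\rm eff}.$$

Combining this with (12) and (11) gives

$$l_{\rm eff}\le\sum_{s=0}^{J}\bigl(n+1-\dim W^s\bigr)\le n\sum_{s\ge0}(1-s\beta)_+ .\qquad∎$$

## Appendix B

*Proof of Theorem IV.2.* We use induction on $h(\mu)$. We also allow the one-bus network, for which (6) is trivial.

**Case 1: $h(\mu)=0$.** Then $\rho(\mu)=n$, and we must show that $h(\lambda)\le n/3$.

Consider any merged network with $n'+1\ge2$ buses, and let $l'_{\rm eff}$ be its effective number of branches under $\lambda$. Its space $\mathcal P_1$ for $\mu$ has dimension 2.

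On each tie class of $\lambda$, the vector $\mu$ is constant. The constraints (3) that $\mu$ imposes through that class therefore have rank at most that of the class's incidence matrix. There are $2(n'+1)$ unknown coefficients, so

$$2\ge2(n'+1)-l'_{\rm eff},\qquad\text{that is,}\qquad l'_{\rm eff}\ge2n'.$$

If $h(\lambda)>n/3$, Proposition IV.1 gives a merged network with $l'_{\rm eff}<n'(1+\tfrac23+\tfrac13)=2n'$. This is a contradiction.

**Case 2: $h(\mu)\ge1$.** Since $G$ is connected, some tuple in $\mathcal P_1$ for $\mu$ differs at the two ends of some branch. Merge these ends, which lowers $n$ by one.

By (M), $h(\mu)$ falls by exactly one, so $\rho(\mu)$ is unchanged. Also by (M), $h(\lambda)$ falls by at most one, so $\rho(\lambda)$ does not increase. The hypothesis on ties is inherited, and induction gives (6).

**The particular case.** If the perturbed branches of $\lambda$ have pairwise different ratios, its only ties are among the unperturbed branches. On these, $\mu$ also equals 1.

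**Sharpness.** Take $\lfloor n/3\rfloor$ copies of the system in Section III-B that share only the reference bus. In each copy, choose $(\delta_{12},\delta_{23},\delta_{34},\delta_{41})$ to be

$$(a,b,-a,-b)\ \text{ for }\lambda,\qquad (a,-a,b,-b)\ \text{ for }\mu .$$

Here all the numbers $a,b$, over all copies, are small, positive and different. Equation (2) holds for $\lambda$ and fails for $\mu$.

Join each remaining bus to the reference bus by two branches, one unperturbed and one with a new ratio. This forces $c_i=c'_i=0$ at that bus. The system (1) splits over the copies, so $h(\lambda)=\lfloor n/3\rfloor$ and $h(\mu)=0$. ∎

## Appendix C

*Proof of Theorem IV.3.* If (7) fails, then $(k-1)h\ge n$, so $\beta\ge1/(k-1)$. Proposition IV.1 gives a merged network with

$$l'_{\rm eff}\le n'\sum_{s=0}^{k-1}\Bigl(1-\frac s{k-1}\Bigr)=\frac{kn'}2 .$$

The branches at any bus of this network form a cut of $G$, so every bus meets at least $k$ tie classes. A maximal forest of a class meets every bus that the class meets, and each of its branches meets two buses. Summing over the classes gives $l'_{\rm eff}\ge k(n'+1)/2$, a contradiction.

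**Sharpness.** We imitate the repeated truncation of a vertex of a polytope. We construct $k$-edge-connected networks $G_m$ with pairwise different ratios, a bus of degree $k$, $n=1+m(k-1)$, and $h\ge m$. Let $G_0$ consist of two buses joined by $k$ branches with different ratios.

Given $G_m$, take a bus $u$ of degree $k$, with branches $e_1,\dots,e_k$ of ratios $t_1,\dots,t_k$. Replace $u$ by buses $u_1,\dots,u_k$, attach $e_a$ to $u_a$, and join each pair of new buses. Put $f_a(t)=\sigma_a(t-t_a)$, and give $\{u_a,u_b\}$ the ratio at which $f_a=f_b$, namely

$$\frac{\sigma_at_a-\sigma_bt_b}{\sigma_a-\sigma_b}.$$

These are nonconstant and pairwise different rational functions of $\sigma$. For generic $\sigma$, all ratios of the new network $G_{m+1}$ are therefore different.

Every tuple in $\mathcal P_1$ for $G_m$ extends to $G_{m+1}$ by setting $p_{u_a}=p_u$ for all $a$. The tuple equal to $f_a$ at $u_a$ and to zero at all other buses also satisfies (3). It is not constant on the new buses, so $h$ increases by at least one.

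To check connectivity, note that $G_m-u$ is connected, since each of its components needs all $k$ branches at $u$. Hence $G_{m+1}$ stays connected when the new branches are removed. A cut that separates two new buses thus contains at least $k-1$ new branches and at least one other branch. Every other cut is a cut of $G_m$. So $G_{m+1}$ is $k$-edge-connected. The network $G_1$ is the complete graph on $k+1$ buses, and later steps create no parallel branches.

For general $n\ge k$, write $n-1=m(k-1)+r$ with $m\ge1$ and $0\le r<k-1$. Add $r$ buses to $G_m$, each joined to the buses $u_1,\dots,u_k$ of the last step. For each added bus, choose a generic polynomial $f$ of degree one, and give its branch to $u_a$ the root of $f-f_a$ as ratio. The ratios remain different and the network remains $k$-edge-connected.

The tuples inherited from $G_{m-1}$ extend to an added bus by $p_u$, and the last tuple extends by $f$. So $h\ge m$, which is equality in (7). An affine change of the ratios brings them arbitrarily close to 1. ∎

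## Appendix D

*Proof of Theorem IV.4.* By the affine change in Section IV-A, we may work with arbitrary real ratios.

**(2 ⇒ 1)** We show by induction on the number of branches that the ties determine $\dim\mathcal P_1$ for every network with no $K_4$ minor, connected or not. This is clear when there are no branches.

Suppose that two branches are parallel. If they are tied, delete one. If they are not, they force the polynomials at their ends to be equal, so merge the ends. In both cases $\dim\mathcal P_1$ is unchanged.

Otherwise we use Dirac's theorem that a simple graph of minimum degree at least three contains a subdivision of $K_4$ [18]. Applied to a component with a branch, it gives a bus $u$ of degree one or two.

- Suppose that all branches at $u$ have one ratio $t_0$. The tuple equal to $t-t_0$ at $u$ and zero elsewhere lies in $\mathcal P_1$. By (M), merging $u$ with a neighbor lowers the dimension by exactly one.
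- Suppose that $u$ has two branches with different ratios. Then $p_u$ is uniquely determined by interpolation from its neighbors, so deleting $u$ leaves the dimension unchanged.

Each operation produces a minor with fewer branches. The choice of operation and the change of dimension depend only on the ties, which completes the induction.

**(1 ⇒ 2)** Suppose that $G$ has a $K_4$ minor. Since $K_4$ has maximum degree three, $G$ then contains a subdivision of $K_4$. By induction on $l$, we find two ratio vectors with the same ties and different values of $h$.

*Case 1: $G$ has parallel branches $e$ and $e'$.* Deleting $e'$ leaves a subdivision of $K_4$. Take the two vectors given by induction, and in each give $e'$ the ratio of $e$. Neither value of $h$ changes.

*Case 2: $G$ has no parallel branches but has a cut $\{e\}$ or $\{e,e'\}$.* The four degree-three vertices of the subdivision lie on one side of the cut, because $K_4$ is 3-edge-connected. So the subdivision either stays on that side, or one of its six paths uses both $e$ and $e'$. In either event, merging the ends of $e$ leaves a subdivision of $K_4$.

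Take the two vectors given by induction for the merged network. In each, give $e$ the ratio of $e'$, or of one fixed other branch if the cut is $\{e\}$. The two extended vectors have the same ties. For each of them, let $t_0$ be the common ratio on the cut. The tuple equal to $t-t_0$ on one side and zero on the other lies in $\mathcal P_1$. By (M), both values of $h$ are exactly one larger than in the merged network, so they still differ.

*Case 3: $G$ has no parallel branches and is 3-edge-connected.* Let

$$\mathbf C(\lambda)=[\mathbf A\ \ -\operatorname{diag}(\lambda)\mathbf A],$$

so that $h(\lambda)=2n-R(\mathbf C(\lambda))$ by (1). Suppose, for a contradiction, that this rank is constant on the open set $\mathcal U$ of ratio vectors without ties.

The rows of $\mathbf A$ are nonzero and pairwise nonproportional. For generic $\mathbf c,\mathbf c'$, the numbers $\lambda_e=(\mathbf A\mathbf c)_e/(\mathbf A\mathbf c')_e$ are therefore defined and pairwise different, and $(\mathbf c,\mathbf c')\in\ker\mathbf C(\lambda)$. Apply Lemma A.1 to the variation of a single ratio $\lambda_e$. It shows that $(\mathbf A\mathbf c')_e$ times the $e$th unit vector lies in the image of $\mathbf C(\lambda)$. This holds for every $e$, so $R(\mathbf C(\lambda))=l$.

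On the other hand, for any two branches, 3-edge-connectivity gives a cycle through the first that avoids the second. The coordinate functionals on $\ker\mathbf A^T$ are therefore nonzero and pairwise nonproportional. For generic $\mathbf f,\mathbf f'\in\ker\mathbf A^T$, the ratios $\mu_e=f'_e/f_e$ define a point of $\mathcal U$. Since

$$\mathbf f^T\mathbf C(\mu)=[\mathbf f^T\mathbf A\ \ -\mathbf f'^T\mathbf A]=\mathbf 0,$$

we have $R(\mathbf C(\mu))<l$. This contradicts the constancy of the rank on $\mathcal U$. ∎

## References

[1] Z. Zhang, R. Deng, D. K. Y. Yau, P. Cheng, and J. Chen, "Analysis of moving target defense against false data injection attacks on power grid," arXiv:1912.11372, 2019.

[2] Y. Liu, P. Ning, and M. K. Reiter, "False data injection attacks against state estimation in electric power grids," *ACM Trans. Inf. Syst. Secur.*, vol. 14, 2011.

[3] K. L. Morrow, E. Heine, K. M. Rogers, R. B. Bobba, and T. J. Overbye, "Topology perturbation for detecting malicious data injection," in *Proc. HICSS*, 2012.

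[4] C. Liu, J. Wu, C. Long, and D. Kundur, "Reactance perturbation for detecting and identifying FDI attacks in power system state estimation," *IEEE J. Sel. Topics Signal Process.*, vol. 12, 2018.

[5] B. Liu and H. Wu, "Optimal D-FACTS placement in moving target defense against false data injection attacks," *IEEE Trans. Smart Grid*, vol. 11, 2020.

[6] J. Tian, R. Tan, X. Guan, and T. Liu, "Enhanced hidden moving target defense in smart grids," *IEEE Trans. Smart Grid*, vol. 10, 2019.

[7] W. Xu, I. M. Jaimoukha, and F. Teng, "Robust moving target defence against false data injection attacks in power grids," arXiv:2111.06346, 2021.

[8] S. Lakshminarayana, Y. Chen, C. Konstantinou, D. Mashima, and A. K. Srivastava, "Survey of moving target defense in power grids: Design principles, tradeoffs, and future directions," arXiv:2409.18317, 2024.

[9] W. Whiteley, "Some matroids from discrete applied geometry," in *Matroid Theory*, Contemp. Math., vol. 197, 1996.

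[10] E. Bolker, V. Guillemin, and T. Holm, "How is a graph like a manifold?" arXiv:math/0206103, 2002.

[11] S. Luo, "On graph cohomology and Betti numbers of Hamiltonian GKM manifolds," preprint, 2012.

[12] D. Barnette, "The minimum number of vertices of a simple polytope," *Israel J. Math.*, vol. 10, 1971.

[13] E. Arbarello, M. Cornalba, P. A. Griffiths, and J. Harris, *Geometry of Algebraic Curves, Vol. I*. Springer, 1985.

[14] D. Mirandola and G. Zémor, "Critical pairs for the Product Singleton Bound," *IEEE Trans. Inf. Theory*, vol. 61, 2015, arXiv:1501.06419.

[15] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[16] U. Nagel and B. Trok, "Segre's regularity bound for fat point schemes," *Ann. Sc. Norm. Super. Pisa Cl. Sci.*, 2020.

[17] H. Flanders, "On spaces of linear transformations with bounded rank," *J. London Math. Soc.*, vol. 37, 1962.

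[18] G. A. Dirac, "A property of 4-chromatic graphs and some remarks on critical graphs," *J. London Math. Soc.*, vol. 27, 1952.
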